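# Optimal In-Kind Redistribution with Small Delivery Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transfers in kind screen better than cash but cost more to deliver. I study this trade-off for a planner who cannot tax the private market. She has costly instruments, such as vouchers and direct provision, for any number of goods, and she may randomize. Consumers are risk neutral, have smooth quasilinear preferences, and are identified by their laissez-faire bundles.

For small delivery costs and Lipschitz welfare weights, I obtain a test for intervention that is necessary and sufficient up to a vanishing margin: some group's excess need must exceed a weighted perimeter of the group. When weights are also close to the cost of funds, and no higher on average, a minimum-cost flow determines the asymptotically optimal mechanisms. If the leading-order gain is positive, these mechanisms must ration: the consumers who gain most are served with vanishing probability. For one good, under a regularity condition, I show that at any positive delivery cost an optimal intervention either randomizes or has payments arbitrarily close to zero.

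*JEL classification:* C61, D47, D82, H42

*Keywords:* in-kind transfers, administrative costs, rationing, multidimensional screening

## 1 Introduction

The standard argument for transfers in kind is that they screen recipients. The standard objection is that they are expensive to run. Vouchers must be administered, direct provision requires monitoring, and public producers may be less efficient than private ones. When is screening worth its cost, and what should a program look like once that cost is counted?

Kang and Watt (2024) solve the screening side of this problem for one good, with a planner who is as efficient as the market. She intervenes whenever some welfare weight exceeds her cost of funds, and she never rations. Both conclusions leave something to explain. If the alternative use of funds is a uniform cash transfer, any nonconstant weights pass their test. And housing assistance, their leading example, is commonly rationed.

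This paper introduces delivery costs, together with many goods and multidimensional private information. The planner has a finite list of instruments, each with its own cost, which jointly can push consumption in every direction. Consumers she does not serve buy privately. I assume risk neutrality, and that a consumer's laissez-faire bundle determines his preferences.

The first main result says *when* to intervene. Think of a group of consumers as a region in the space of laissez-faire bundles. The benefit of targeting the group is its total excess welfare weight. The cost falls on its boundary, where members must be separated from their neighbors. Per unit of boundary density, separation costs $\sqrt{2\kappa S}$, where $\kappa$ is the delivery cost and $S$ is the slope of demand. For small delivery costs, and up to a vanishing margin, the planner should intervene exactly when some group's excess need exceeds this weighted perimeter. The margin is uniform over weights with a given Lipschitz constant, and no monotonicity or regularity condition is needed.

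The second main result says *how* to intervene. It concerns the regime in which need and perimeter are comparable: weights differ from the cost of funds by order $\sqrt\kappa$, and do not exceed it on average. To leading order, the planner's problem is a convex problem of routing excess need through the type space. The optimal flow at each type determines which instrument is used there and how consumption is distorted. With one good, the solution is explicit for monotone weights, and for arbitrary weights that average to the cost of funds.

The third main result concerns rationing. In the same regime, whenever the leading-order gain is positive, a positive mass of consumers receives the largest expected benefit while being served with vanishing probability. Programs that serve every beneficiary with certainty lose a fixed fraction of the attainable gain. Consumers deep inside the target group need money rather than distortion, and a lottery delivers money at almost no delivery cost.

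The screening rationale for in-kind transfers is due to Nichols and Zeckhauser (1982) and Besley and Coate (1991); see Currie and Gahvari (2008) for a survey. Kang and Watt (2026), which extends their 2024 paper, compare programs with and without topping up. They note that preventing topping up may be costly, but leave that cost outside the model. Kang (2023) finds rationing when an inefficient planner is restricted to one quality and affects market prices. Rationing also arises from limited or upward-sloping supply in Weitzman (1977), Dworczak, Kominers, and Akbarpour (2021), and Akbarpour, Dworczak, and Kominers (2024). Arnosti and Shi (2020), Waldinger (2021), and Tokarski (2026) study how to allocate a given stock. Here supply is perfectly elastic and the planner can offer any quantity. The logic of rationing is closer to that of random audits in Border and Sobel (1987).

Methodologically, the problem combines type-dependent outside options (Jullien, 2000) with multidimensional screening (Mirrlees, 1976; Rochet and Choné, 1998). The limiting objects are borrowed from analysis: the ratio of Cheeger (1970), the continuous flows of Beckmann (1952) and Strang (1983), and the convexification of a fixed cost in Kohn and Strang (1986). The contribution is to show that they govern the incentive problem. The obstacle is that a consumer who loses a lottery returns to the market and buys what he likes, so local incentive constraints do not imply global ones even with one good.

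Section 2 sets out the model. Sections 3 and 4 treat the scope and the design of intervention, and Section 5 treats rationing. Section 6 concludes. Proofs are in Appendices A and B.

## 2 Model

### 2.1 Setup

There are $d$ goods, sold competitively at constant prices $c\in\mathbb R^d_{++}$. Bundles lie in $Q=[0,A]^d$. A unit mass of risk-neutral consumers have private types $\theta\in\Theta$, where $\Theta\subset\operatorname{int}Q$ is compact and convex with nonempty interior. The distribution $F$ of types has a continuous positive density $f$.

Type $\theta$ obtains $v(q,\theta)$ minus his payment. The function $v$ is $C^2$ on a neighborhood of $Q\times\Theta$, and $v_{qq}$ is negative definite.

### 2.2 Laissez-Faire Equilibrium

Types are labeled by what they buy without intervention: $v_q(\theta,\theta)=c$. This is the substantive assumption that consumers with the same laissez-faire bundle have the same preferences. The model of Kang and Watt (2024) takes this form after relabeling, provided demand is interior and their utility function is $C^3$.

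The loss from consuming $q$ at market prices is
$$\ell(q,\theta)=[v(\theta,\theta)-c\cdot\theta]-[v(q,\theta)-c\cdot q].$$
The matrix of demand slopes is $S(\theta)=-v_{qq}(\theta,\theta)^{-1}$. Write $|p|_\theta^2=p^\top S(\theta)p$.

### 2.3 Social Planner's Problem

An *instrument* $m\in\{1,\dots,M\}$ is described by a closed convex cone $K_m\subset\mathbb R^d$. A *contract* $z=(m,y)$, with $y\in Q$, obliges its recipient to consume in
$$Z(z)=\{q\in Q:\ p\cdot(q-y)\ge0\ \text{ for all }p\in K_m\}.$$
For example:

- Direct provision of good $i$ is $K_m=\mathbb Re_i$, which forces $q_i=y_i$.
- A voucher that can be topped up is $K_m=\mathbb R_+e_i$, which forces $q_i\ge y_i$.
- A spending floor on a category of goods is the ray through the prices of those goods.
- A program that combines several instruments is the sum of their cones.

I assume that each $K_m$ contains a nonzero nonnegative vector, and that $K_1+\dots+K_M=\mathbb R^d$. The latter holds if every good can be provided directly. The index $m=0$, with $K_0=\{0\}$, means that the consumer is *not served*.

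Under contract $z$, type $\theta$ consumes the minimizer $q(z,\theta)$ of $\ell(\cdot,\theta)$ on $Z(z)$. He loses $L(z,\theta)=\ell(q(z,\theta),\theta)$.

Serving a consumer who ends up with $q$ costs the planner $\varepsilon^2k_m(q)$ beyond the market value of the goods. Here $k_0=0$, and for $m\ge1$ the function $k_m\ge0$ is continuous on $Q$ and positive on $\Theta$. This covers both per-recipient costs and cost markups. The parameter $\varepsilon>0$ scales all delivery costs.

A *mechanism* measurably assigns to each report $\theta$ a binding lottery $\lambda_\theta$ over contracts and an expected subsidy $s(\theta)$ relative to market prices. The consumer's gain over laissez-faire, or *rent*, is $R(\theta)=s(\theta)-\int L(z,\theta)\,d\lambda_\theta$. A mechanism is feasible if, for all $\theta,\theta'$,
$$R(\theta')\ge s(\theta)-\int L(z,\theta')\,d\lambda_\theta,\tag{IC}$$
$$R(\theta)\ge0,\tag{IR}$$
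$$s(\theta)\le\int\min_{q\in Z(z)}c\cdot q\ d\lambda_\theta.\tag{LS}$$
Constraint (LS) rules out cash. Goods may be free, but payments cannot be negative, and a consumer who is never served receives no subsidy.

The planner puts weight $\omega(\theta)$ on consumers and $\alpha>0$ on public funds. Call $\phi=\omega/\alpha-1$ *excess need*. In units of public funds, the welfare gain is
$$W=\int(\phi R-X)\,dF,\qquad X(\theta)=\int\big[L(z,\theta)+\varepsilon^2k_m(q(z,\theta))\big]\,d\lambda_\theta .$$
I call $X$ *waste*. Let $W^*_\varepsilon$ be the supremum of $W$ over feasible mechanisms. Intervention is worthwhile if $W^*_\varepsilon>0$.

## 3 Scope of Optimal Intervention

Define the *toll* in direction $\xi\in\mathbb R^d$ by
$$\tau(\theta,\xi)=\min\Big\{\sum_{m\ge1}\sqrt{2k_m(\theta)}\,|\xi_m|_\theta:\ \xi_m\in K_m,\ \sum_{m\ge1}\xi_m=\xi\Big\}.$$
A *group* is a set $E\subset\Theta$ of finite perimeter. Its *weighted perimeter* is
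$$P(E)=\int_{\partial^*E\cap\operatorname{int}\Theta}\tau(\theta,n_E)\,f\,d\mathcal H^{d-1},$$
where $\partial^*E$ is the reduced boundary and $n_E$ is the inward unit normal. The boundary of $\Theta$ is not counted, because nobody lies beyond it.

**Theorem 1 (scope of optimal intervention).** *Fix $\gamma\in(0,1)$ and $\Lambda>0$. There is $\varepsilon_0>0$ such that the following hold for every $\varepsilon\le\varepsilon_0$ and every $\Lambda$-Lipschitz $\phi$.*

*(i) Laissez-faire is optimal if every group satisfies*
$$\int_E\phi\,dF\le(1-\gamma)\,\varepsilon P(E).$$

*(ii) Intervention is worthwhile if some group satisfies*
$$\int_E\phi\,dF>(1+\gamma)\,\varepsilon P(E)+\gamma\varepsilon F(E).$$

Since $\gamma$ is arbitrary, the test compares $\int_E\phi\,dF$ with $\varepsilon P(E)$. Holding $\phi$ fixed and letting $\varepsilon\to0$ recovers the condition $\max\omega>\alpha$ of Kang and Watt. The threshold $\varepsilon_0$ does not depend on the particular $\phi$, so the theorem also covers weights for which the decision is close.

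### 3.1 Proof Sketch of Theorem 1

Suppose the planner wants rents to have gradient $\xi$ at $\theta$. If she serves $\theta$ with probability $\pi$, she must create a price wedge of about $\xi/\pi$. Waste is then about
$$\frac{|\xi|_\theta^2}{2\pi}+\pi\varepsilon^2k_m\ \ge\ \varepsilon\sqrt{2k_m}\,|\xi|_\theta ,$$
with equality for the best $\pi$. Randomization therefore makes the cost of screening linear in the gradient. Summing over the level sets of $R$ gives part (i).

For part (ii), a rent equal to a small multiple of $\mathbf 1_E$ is not incentive compatible. It must be smoothed, and distant types must be deterred from mimicking members of $E$. The proof shows that smoothing at a scale slightly below $\sqrt\varepsilon$ makes both costs negligible, however irregular $E$ is.

### 3.2 Discussion of Theorem 1

Suppose there is one good, with $\Theta=[\underline\theta,\overline\theta]$, a voucher, and direct provision. Let their costs be constants $\kappa_{\rm V}=\varepsilon^2k_{\rm V}$ and $\kappa_{\rm D}=\varepsilon^2k_{\rm D}$, with $k_{\rm V}<k_{\rm D}$. I call this the *one-good model*. It suffices to check intervals, and the test reads
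$$\int_{\theta_1}^{\theta_2}\phi\,dF\ >\ f(\theta_1)\sqrt{2\kappa_{\rm V}S(\theta_1)}+f(\theta_2)\sqrt{2\kappa_{\rm D}S(\theta_2)}.$$
A term is omitted when its endpoint is an endpoint of $\Theta$. Vouchers keep out lower types, whereas keeping out higher types requires a ban on topping up.

The square roots make small costs matter. If delivery costs 1% of spending on the good and the demand elasticity is $1/2$, then $\sqrt{2\kappa S}$ is 10% of consumption. The effect on the intervention threshold is larger still.

**Corollary 1 (fourth-root law).** *In the one-good model, let $\omega>0$ be $C^1$ and strictly decreasing, with $\omega'(\underline\theta)<0$. Intervention is worthwhile if and only if $\alpha$ is below a threshold $\alpha^*$, and as $\varepsilon\to0$,*
$$\max\omega-\alpha^*\ \sim\ \big(2\,\omega(\underline\theta)\,|\omega'(\underline\theta)|\big)^{1/2}\big(2\kappa_{\rm D}S(\underline\theta)\big)^{1/4}.$$

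## 4 Optimal Mechanisms

For a fixed group, need and perimeter are comparable when $\phi$ is of order $\varepsilon$. This section and Section 5.1 therefore assume
$$\phi=\varepsilon\psi,\qquad\psi\text{ fixed and continuous},\qquad\int\psi\,dF\le0.\tag{S}$$
The last inequality says that $\mathbf E[\omega]\le\alpha$, as is the case when uniform cash transfers are available outside the mechanism. A sequence of feasible mechanisms with $\varepsilon\to0$ is *asymptotically optimal* if $W^*_\varepsilon-W=o(\varepsilon^2)$.

### 4.1 Optimal Mechanisms with Many Goods

A *flow* is a vector field $b\in L^2(\Theta;\mathbb R^d)$ such that
$$\int\psi R\,dF\le\int b\cdot\nabla R\,dF\qquad\text{for every Lipschitz }R\ge0.$$
For smooth $b$ and $f$, this says that $-\operatorname{div}(fb)\ge\psi f$ and that $fb$ does not point inward at the boundary. One can read $\varepsilon b(\theta)$ as the change in consumption that the planner would like to induce at $\theta$.

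The net value of using instrument $m$ for that purpose is
$$\Gamma_m(\theta,b)=\max_{p\in K_m}\big[b\cdot p-\tfrac12|p|_\theta^2\big]-k_m(\theta).$$
Let $p_m(\theta,b)$ be the maximizer. Let $\Gamma=\max_{0\le m\le M}\Gamma_m$, and note that $\Gamma_0=0$.

**Theorem 2 (characterization of optimal mechanisms).** *Assume (S).*

*(i) The following minimum is attained, and*
$$\lim_{\varepsilon\to0}\frac{W^*_\varepsilon}{\varepsilon^2}=\mathcal V:=\min_{\text{flows }b}\int\Gamma(\theta,b(\theta))\,dF.$$

*(ii) Let $b$ be any minimizing flow. In any asymptotically optimal sequence, draw $\theta$ from $F$ and a contract $z=(m,y)$ from $\lambda_\theta$. Then, in probability,*
$$\Gamma(\theta,b(\theta))-\Gamma_m(\theta,b(\theta))\to0,\qquad\frac{q(z,\theta)-\theta}{\varepsilon}-S(\theta)\,p_m(\theta,b(\theta))\to0.$$

*(iii) $\mathcal V>0$ if and only if some group satisfies $\int_E\psi\,dF>P(E)$.*

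Given the flow, the program is chosen type by type. Each consumer is assigned an instrument with the highest net value, and his consumption is distorted as if prices had fallen by $\varepsilon p_m$. Where every instrument has negative net value, the probability of service tends to zero.

### 4.2 Optimal Mechanisms with One Good

**Proposition 1.** *In the one-good model under (S), a minimizing flow is given by*
$$f(\theta)b(\theta)=\begin{cases}\int_\theta^{\overline\theta}\psi\,dF&\text{if }\int\psi\,dF=0,\\[2pt]-\big(\int_{\underline\theta}^\theta\psi\,dF\big)_+&\text{if }\psi\text{ is decreasing},\\[2pt]\big(\int_\theta^{\overline\theta}\psi\,dF\big)_+&\text{if }\psi\text{ is increasing}.\end{cases}$$
*In each case,*
$$\mathcal V=\int\Big[\Big(\frac{b_+^2}{2S}-k_{\rm V}\Big)_++\Big(\frac{b_-^2}{2S}-k_{\rm D}\Big)_+\Big]dF.$$

By Theorem 2, the planner uses vouchers where $b>\sqrt{2k_{\rm V}S}$ and direct provision where $b<-\sqrt{2k_{\rm D}S}$. In both regions consumption is distorted by about $\varepsilon b$. Strictly between the two thresholds, consumers are served with vanishing probability. In particular, a costly ban on topping up is used only where the desired distortion is downward and large enough.

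## 5 Economic Implications

### 5.1 When Should Benefits Be Rationed?

A consumer who is rarely served may still gain a great deal. Let $\pi(\theta)$ be the probability that $\theta$ is served. Call a mechanism an *entitlement* if $\pi$ takes only the values 0 and 1. Let $W^{\rm ent}_\varepsilon$ be the supremum of $W$ over feasible entitlements.

**Theorem 3 (necessity of rationing).** *Assume (S) and $\mathcal V>0$. There is $\mu>0$ such that every asymptotically optimal sequence has a subsequence with the following properties.*

*(i) For some constants $r_\varepsilon$, the functions $R_\varepsilon/\varepsilon-r_\varepsilon$ converge in $L^2$ to a nonconstant function $R^*$. The set $E^*$ on which $R^*$ equals its essential supremum has $F(E^*)\ge\mu$.*

*(ii) All but a vanishing mass of consumers in $E^*$ have $\pi_\varepsilon>0$, and yet $\int_{E^*}\pi_\varepsilon\,dF\to0$.*

*Consequently, $\limsup_{\varepsilon\to0}W^{\rm ent}_\varepsilon/\varepsilon^2<\mathcal V$.*

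This holds for any number of goods and any instruments allowed by the model. Rents have a flat top because a narrow peak has too much perimeter for its mass. On the flat top there is nothing to screen locally, so service is pure waste, and the planner replaces it with a small chance of a larger subsidy.

To illustrate, take the one-good model with $\psi$ decreasing. Suppose that $|b|>\sqrt{2k_{\rm D}S}$ on an interval $(\theta_1,\theta_2)$, and that the reverse strict inequality holds outside its closure. Since $b(\underline\theta)=0$, we have $\theta_1>\underline\theta$. The limiting program has three tiers:

| Types | Service | Rent |
|---|---|---|
| Poorest, $\theta<\theta_1$ | lottery with small odds | largest, constant |
| Middle, $\theta_1<\theta<\theta_2$ | direct provision, with probability tending to one | decreasing |
| Richest, $\theta>\theta_2$ | private market, with probability tending to one | smallest, constant |

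Rationing can also decide whether there should be a program at all.

**Example 1.** Let $\ell=(q-\theta)^2/2$, let $\theta$ be uniform on $[1,2]$, and let $\psi=3-2\theta$. Direct provision is the only instrument and costs $\varepsilon^2k$. If $1/50\le k<1/32$, no entitlement improves on laissez-faire, but a rationed program does for all small $\varepsilon$.

### 5.2 What Happens When Delivery Costs Are Not Small?

The case for non-market allocations does not rest only on a limit. Return to the notation of Kang and Watt (2024). There is one good, and utility is $xv(q)$, with $v\in C^2$ and $v'>0>v''$. The taste $x$ has a positive $C^1$ density $f$ on a compact interval in $\mathbb R_{++}$, and $\phi$ is continuous. Direct provision is the only instrument, and it costs a constant $\kappa>0$ of any size.

Call the environment *regular* if, for every taste $\hat x$, the virtual taste
$$J_{\hat x}(x)=x-\frac1{f(x)}\int_{\hat x}^x\phi\,dF$$
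has a strictly positive derivative and takes only values at which demand is interior.

**Proposition 2.** *In a regular environment, suppose a deterministic mechanism improves on laissez-faire and keeps payments bounded away from zero. Then it is not optimal.*

An optimal intervention must therefore use a lottery or make some quantity essentially free.

## 6 Concluding Remarks

With delivery costs, the relevant statistic for in-kind redistribution is no longer the highest welfare weight. It is a group's excess need relative to its perimeter, which depends only on welfare weights, the distribution of consumption, demand slopes, and delivery costs.

The results have three main limits. First, Theorems 1–3 are asymptotic; I do not solve the problem for large delivery costs or determine the rate at which the optimal odds vanish. Second, risk aversion would raise the cost of lotteries with small odds. Third, if consumers with the same bundle differed in their demand slopes, the planner could screen on those slopes as well, and the toll could change.

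## Appendix A: Derivation of Main Results

### A.1 Preliminary Analysis

Below, $a>0$ and $C<\infty$ are constants that may change from line to line. They depend on $v,c,F$ and the instruments, and also on $\Lambda$ in A.2 and on $\psi$ in A.3 and A.4. All selections can be made measurably.

The toll is sublinear in $\xi$ and satisfies $a|\xi|\le\tau(\theta,\xi)\le C|\xi|$, where the upper bound uses $\sum K_m=\mathbb R^d$. By continuity of $k_m$ and $S$, we have $\tau(\theta',\xi)/\tau(\theta,\xi)\to1$ uniformly as $|\theta'-\theta|\to0$.

For Lipschitz $R$, put $P(R)=\int\tau(\theta,\nabla R)\,dF$. The same definition applies to functions of bounded variation, with $\nabla R$ a measure, and $P(\mathbf 1_E)=P(E)$. For Lipschitz $R\ge0$, the coarea formula (Ambrosio, Fusco, and Pallara, 2000) gives
$$P(R)=\int_0^\infty P(\{R>t\})\,dt.\tag{A.1}$$

Given a contract $z=(m,y)$ and a type $\theta$, write
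$$q=q(z,\theta),\qquad g=-\ell_\theta(q,\theta),\qquad p=\ell_q(q,\theta).$$
I call $g$ the *slope* of the contract. Let $K_m^+=\{w:p\cdot w\ge0\ \text{for all }p\in K_m\}$.

**Claim 1.** *In a feasible mechanism, $R$ is Lipschitz and $\nabla R(\theta)=\int g\,d\lambda_\theta$ almost everywhere.*

*Proof.* Type $\theta'$ can report $\theta$ and copy the bundles of $\theta$. Hence $R(\theta')\ge s(\theta)-\int\ell(q(z,\theta),\theta')\,d\lambda_\theta$, with equality at $\theta'=\theta$. The right side is $C^1$ in $\theta'$, with uniformly bounded gradient. ∎

**Claim 2.** *We have $\ell(q,\theta)\ge a|q-\theta|^2$ and $|g|\le C|q-\theta|$. If $|q-\theta|$ is small, then $p\in K_m$. Uniformly as $|q-\theta|\to0$,*
$$q-\theta=S(\theta)p+o(|p|),\qquad g=p+o(|p|),\qquad\ell(q,\theta)=\tfrac12|p|_\theta^2+o(|p|^2).$$

*Proof.* On the diagonal, $\ell$ and $\ell_q$ vanish. Differentiating these identities gives $\ell_\theta=0$ and $\ell_{q\theta}=-\ell_{qq}=-S^{-1}$ there. The estimates follow from strong convexity and Taylor's theorem. If $q$ is interior to $Q$, then $Z(z)$ contains $q+w$ for all small $w\in K_m^+$. Optimality of $q$ gives $p\cdot w\ge0$ for all such $w$, so $p\in K_m$. ∎

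For small $p\in K_m$, let $y(p,\theta)$ minimize $\ell(q,\theta)-p\cdot q$ over $Q$, and define the contract $z(m,p,\theta)=(m,y(p,\theta))$. Under this contract, type $\theta$ consumes $y(p,\theta)$, and his wedge $\ell_q$ equals $p$. Let $\bar\lambda_\theta$ be the uniform lottery over the contracts $(1,\theta),\dots,(M,\theta)$. It causes type $\theta$ no loss and has slope zero.

**Claim 3.** *There is a function $\eta$, with $\eta(r)\to0$ as $r\to0$, such that for $z=z(m,p,\theta)$, $|p|\le r$, and all $\theta'$,*
$$L(z,\theta')\ge L(z,\theta)-g\cdot(\theta'-\theta)-\eta(r)|\theta'-\theta|^2.$$
*Moreover, $\int L(z,\theta')\,d\bar\lambda_\theta\ge a|\theta'-\theta|^2$.*

*Proof.* Let $\Xi(p,\theta')=\min_{q\in Q}[\ell(q,\theta')-p\cdot q]$. Since $p\cdot(q-y)\ge0$ on $Z(z)$, we have $L(z,\theta')\ge\Xi(p,\theta')+p\cdot y$, with equality at $\theta'=\theta$. For small $p$, the minimizer is interior and $C^1$. So $\Xi_\theta(p,\theta')=\ell_\theta(y(p,\theta'),\theta')$ is $C^1$, and it equals $-g$ at $\theta'=\theta$. Since $\Xi(0,\cdot)=0$, the Hessian $\Xi_{\theta\theta}(p,\cdot)$ tends to zero uniformly as $p\to0$. This gives the first inequality.

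Next, $L((m,\theta),\theta')\ge a\operatorname{dist}(\theta'-\theta,K_m^+)^2$. The cones $K_m^+$ intersect only at zero, so by homogeneity these squared distances sum to at least $a|\theta'-\theta|^2$. ∎

For smooth $R$, define
$$D_R(\theta)=\sup_{\theta'\ne\theta}\frac{[R(\theta)+\nabla R(\theta)\cdot(\theta'-\theta)-R(\theta')]_+}{|\theta'-\theta|^2}.$$

**Claim 4 (implementation).** *There is a constant $C_0$ with the following property for all small $r$. Let $R\ge0$ be $C^2$ on $\Theta$. For each $\theta$, let $\lambda^0_\theta$ be a measure of mass $\pi^0(\theta)$ on contracts $z(m,p,\theta)$ with $m\ge1$ and $|p|\le r$, such that $\int g\,d\lambda_\theta^0=\nabla R(\theta)$. Put*
$$\delta=C_0\big(D_R+R+\eta(r)\pi^0\big).$$
*If $\pi^0+\delta\le1$, then a feasible mechanism has rent $R$, and its waste exceeds that of $\lambda^0_\theta$ by at most $C\varepsilon^2\delta(\theta)$.*

*Proof.* Use $\lambda^0_\theta+\delta(\theta)\bar\lambda_\theta$, and leave the consumer unserved with the remaining probability. Choose $s(\theta)$ so that his rent is $R(\theta)$. By Claim 3, type $\theta'$ obtains from reporting $\theta$ at most
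$$R(\theta)+\nabla R(\theta)\cdot(\theta'-\theta)+(\eta(r)\pi^0-a\delta)|\theta'-\theta|^2.$$
This is at most $R(\theta')$ if $C_0\ge1/a$, so (IC) holds.

Each $K_m$ contains a nonzero nonnegative vector, and every $y$ used lies in a fixed compact subset of $\operatorname{int}Q$. Hence $\min_{q\in Z(z)}c\cdot q\ge s_0$ on the served contracts, for a constant $s_0>0$. Finally,
$$s\le R+Cr^2\pi^0\le s_0(\delta+\pi^0)$$
when $C_0\ge1/s_0$ and $r$ is small. This gives (LS). ∎

**Claim 5 (the toll is attainable).** *For small $\varepsilon$, any $\theta$, and any $\xi$, there is a measure on contracts $z(m,p,\theta)$ with $m\ge1$ and $|p|\le C\varepsilon$ whose total slope is $\xi$. Its mass is at most $C|\xi|/\varepsilon$, and its waste is at most $(1+o(1))\,\varepsilon\tau(\theta,\xi)$. The $o(1)$ term is uniform in $\theta$ and $\xi$.*

*Proof.* Take a decomposition $\xi=\sum\xi_m$ that attains $\tau$. For each $\xi_m\neq0$, put mass $\pi_m=|\xi_m|_\theta/(\varepsilon\sqrt{2k_m(\theta)})$ on the contract $z(m,\xi_m/\pi_m,\theta)$. By Claim 2, waste is $(1+o(1))\varepsilon\tau(\theta,\xi)$, and the total slope differs from $\xi$ by $o(1)|\xi|$. Repeat the construction on the residual, and so on. The resulting series converges geometrically. ∎

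Fix a smooth probability density $\rho$ with compact support in $\operatorname{int}\Theta$. For $0<h\le1/2$, define
$$\mathcal M_hG(\theta)=\int G((1-h)\theta+hy)\,\rho(y)\,dy.$$

**Claim 6 (smoothing).** *Let $G\ge0$ have bounded variation, and let $R=\mathcal M_hG$. Then $R$ is smooth on $\Theta$, and:*

*(a) $P(R)\le(1+o(1))P(G)$ as $h\to0$, uniformly in $G$;*

*(b) $\int|R-G|\,dF\le ChP(G)$;*

*(c) for every $r\ge h$, $\ \int D_R\,dF\le Cr^dh^{-d-1}P(G)+r^{-2}\int R\,dF$.*

*Proof.* We have
$$\nabla R(\theta)=(1-h)\int h^{-d}\rho\Big(\frac{w-(1-h)\theta}h\Big)\,\nabla G(dw).$$
The kernel is supported on $|w-\theta|\le Ch$, and its integral over $\theta$ is at most $(1-h)^{-d}$. Part (a) follows from sublinearity of $\tau$ and continuity of $\tau$ and $f$. Part (b) follows by integrating $\nabla G$ along the segments from $\theta$ to $(1-h)\theta+hy$.

For (c), let $\nu(\theta,r)$ be the mass of $|\nabla G|$ within distance $r$ of $\theta$. The formula above gives
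$$|\nabla R|\le Ch^{-d}\nu(\theta,Ch),\qquad|\nabla^2R|\le Ch^{-d-1}\nu(\theta,Ch).$$
For $|\theta'-\theta|\le r$, the quotient in $D_R$ is therefore at most $Ch^{-d-1}\nu(\theta,Cr)$. For $|\theta'-\theta|>r$, it is at most $R(\theta)/r^2+|\nabla R(\theta)|/r$. Integrate these bounds, using $\int\nu(\theta,Cr)\,dF\le Cr^dP(G)$ and $1/r\le r^dh^{-d-1}$. ∎

### A.2 Proof of Theorem 1

**Part (i).** I first show that, for small $\varepsilon$, every contract and type satisfy
$$\ell(q,\theta)+\varepsilon^2k_m(q)\ge(1-\gamma)\,\varepsilon\tau(\theta,g).\tag{A.2}$$
For $m=0$, both sides vanish. For $m\ge1$, Claim 2 gives an $r>0$, depending on $\gamma$, such that $|q-\theta|\le r$ implies
$$\ell+\varepsilon^2k_m(q)\ge(1-\tfrac\gamma2)\big(\tfrac12|p|_\theta^2+\varepsilon^2k_m(\theta)\big)\ge(1-\tfrac\gamma2)\,\varepsilon\tau(\theta,p)\ge(1-\gamma)\,\varepsilon\tau(\theta,g).$$
If $|q-\theta|>r$, then $\ell\ge ar^2$ while $g$ is bounded, so (A.2) holds for small $\varepsilon$.

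Claim 1 and sublinearity now give $X\ge(1-\gamma)\varepsilon\tau(\theta,\nabla R)$ almost everywhere. By (A.1),
$$W\le\int_0^\infty\Big[\int_{\{R>t\}}\phi\,dF-(1-\gamma)\,\varepsilon P(\{R>t\})\Big]dt\le0.$$

**Part (ii).** Let $R\ge0$ be smooth. Apply Claim 5 to the slope $t\nabla R$, and then Claim 4 to the rent $tR$. All probabilities are proportional to $t$ or smaller, so the mechanism is feasible for small $t>0$. Its welfare gain is at least $t$ times
$$\int\phi R\,dF-(1+o(1))\,\varepsilon P(R)-C\varepsilon^2\int(D_R+R)\,dF.\tag{A.3}$$
The $o(1)$ term and $C$ do not depend on $R$ or $\phi$. It remains to find $R$ that makes (A.3) positive.

Define
$$\mathcal F_\beta(G)=\int\phi G\,dF-(1+\beta)\,\varepsilon P(G)-\beta\varepsilon\int G\,dF.$$
By hypothesis, $\mathcal F_\gamma(\mathbf 1_E)>0$. By Claim 6(a) and (b), some Lipschitz $G\ge0$ has $\mathcal F_\gamma(G)>0$. Set
$$\sigma=\frac1{6d+6},\qquad T=\varepsilon^{1/2-\sigma},\qquad h=\varepsilon^{1/2+2\sigma}.$$

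*Step 1: we may assume $\phi\le T$.* Suppose $\phi(\theta_0)>T$. Replace $\phi$ by $\min\{\phi,T\}$, which can only lower the welfare of any mechanism. Replace $G$ by $(1-|\theta-\theta_0|/\varrho)_+$, where $\varrho=T/(2\Lambda)$. On the support of $G$ we have $\phi\ge T/2$. Convexity of $\Theta$ gives $P(G)\le C\varrho^{-1}\int G\,dF$. Since $\varepsilon/\varrho=o(T)$, we again have $\mathcal F_\gamma(G)>0$.

*Step 2: remove the region where $\phi\le-T$.* Put
$$\chi=\min\Big\{1,\ \exp\frac{-\phi-T}{\sqrt\varepsilon}\Big\},\qquad G_1=(1-\chi)G.$$
Then $G_1=0$ wherever $\phi\le-T$. Since $|\nabla\chi|\le\Lambda\chi/\sqrt\varepsilon$,
$$\mathcal F_{\gamma/2}(G_1)\ge\mathcal F_{\gamma/2}(G)+\int G\chi\,(-\phi-C\sqrt\varepsilon)\,dF.$$
The last integrand is negative only where $-\phi<C\sqrt\varepsilon$. There, $\chi\le\exp(C-\varepsilon^{-\sigma})$ and $|\phi|\le T$. So the last integral is at least $-\varepsilon^2\int G\,dF$ for small $\varepsilon$. Also, $\mathcal F_{\gamma/2}(G)\ge\mathcal F_\gamma(G)+\tfrac12\gamma\varepsilon\int G\,dF$. Hence $\mathcal F_{\gamma/2}(G_1)>0$.

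*Step 3: smooth.* Let $R=\mathcal M_hG_1$. On the supports of $R$ and $G_1$, we have $|\phi|\le T+C\Lambda h\le2T$. Claim 6(b) gives
$$\Big|\int\phi\,(R-G_1)\,dF\Big|\le CThP(G_1)=C\varepsilon^{1+\sigma}P(G_1).$$
Claim 6(c) with $r=T$, together with 6(b), gives
$$\varepsilon^2\int(D_R+R)\,dF\le C\big(\varepsilon^{3/2-(3d+2)\sigma}+\varepsilon^{1+2\sigma}\big)\Big(P(G_1)+\int G_1\,dF\Big).$$
Both exponents exceed one. Using Claim 6(a), we find that (A.3) is at least
$$\int\phi G_1\,dF-\varepsilon P(G_1)-o(\varepsilon)\Big(P(G_1)+\int G_1\,dF\Big).$$
For small $\varepsilon$, this is at least $\mathcal F_{\gamma/2}(G_1)>0$. No estimate depends on $\phi$ except through $\Lambda$, or on $E$ at all. ∎

### A.3 Proof of Theorem 2

**The limit problem.** Define
$$\Gamma^*(\theta,\xi)=\min\Big\{\sum_{m=0}^M\pi_m\big(\tfrac12|p_m|_\theta^2+k_m(\theta)\big):\ \pi_m\ge0,\ \sum\pi_m=1,\ p_m\in K_m,\ \sum\pi_mp_m=\xi\Big\}.$$
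The minimum is attained because the summands grow quadratically in $p_m$. The function $\Gamma^*$ is convex in $\xi$, its conjugate is $\Gamma$, and
$$a|\xi|^2\le\Gamma^*(\theta,\xi)\le C(|\xi|+|\xi|^2).$$
The inequality of arithmetic and geometric means gives $\Gamma^*\ge\tau$. Equality holds for all sufficiently small $\xi$, by taking $\pi_m=|\xi_m|_\theta/\sqrt{2k_m(\theta)}$ for $m\ge1$.

If $b$ is a subgradient of $\Gamma^*$ at $\xi$, an optimal decomposition has $p_m=p_m(\theta,b)$ whenever $\pi_m>0$. These vectors are therefore bounded when $\xi$ is bounded.

For $R$ in the Sobolev space $H^1(\Theta)$, put
$$\mathcal J(R)=\int[\psi R-\Gamma^*(\theta,\nabla R)]\,dF,\qquad\mathcal V_0=\sup_{R\ge0}\mathcal J(R).$$
The functional $\mathcal J$ is continuous, and $\mathcal M_hR\to R$ in $H^1$. So the supremum may be taken over smooth $R\ge0$. By (S) and Poincaré's inequality, every $R\ge0$ satisfies
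$$\int\psi R\,dF\le C\|\nabla R\|_2+\Big(\int\psi\,dF\Big)\Big(\int R\,dF\Big)\le C\|\nabla R\|_2.\tag{A.4}$$

**Duality.** For $\zeta\in L^2(\Theta;\mathbb R^d)$, let
$$\Upsilon(\zeta)=\inf_{R\ge0}\int[\Gamma^*(\theta,\nabla R+\zeta)-\psi R]\,dF.$$
This function is convex. It is finite by (A.4), and bounded above on bounded sets by taking $R=0$. Hence it has a subgradient $b$ at zero, where $\Upsilon(0)=-\mathcal V_0$. Writing $\xi=\nabla R+\zeta$, the subgradient inequality becomes
$$\int[b\cdot\xi-\Gamma^*(\theta,\xi)]\,dF+\int[\psi R-b\cdot\nabla R]\,dF\le\mathcal V_0$$
for all $\xi\in L^2$ and $R\ge0$. Scaling $R$ shows that $b$ is a flow. Taking $R=0$ and maximizing pointwise over $\xi$ gives $\int\Gamma(\theta,b)\,dF\le\mathcal V_0$.

Conversely, Young's inequality gives $\mathcal J(R)\le\int\Gamma(\theta,b')\,dF$ for every flow $b'$ and every $R\ge0$. So the minimum is attained and $\mathcal V=\mathcal V_0$.

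**Upper bound.** For a contract, a type, and a vector $b$, define
$$\Delta=\min\Big\{1,\ \Gamma(\theta,b)-\Gamma_m(\theta,b)+\tfrac12\Big|S(\theta)^{-1}\frac{q-\theta}\varepsilon-p_m(\theta,b)\Big|_\theta^2\Big\}.$$
For each $N$, uniformly over contracts, types, and $|b|\le N$, I claim that
$$\frac{b\cdot g}\varepsilon-\frac{\ell(q,\theta)}{\varepsilon^2}-k_m(q)\le\Gamma(\theta,b)-\Delta+o(1).\tag{A.5}$$
By Claim 2, the left side is at most $C|b||q-\theta|/\varepsilon-a|q-\theta|^2/\varepsilon^2$. It is thus at most $C|b|^2$ in all cases. If $|b|\le N$, it is at most $-1$ once $|q-\theta|/\varepsilon$ exceeds a constant depending on $N$, and (A.5) then holds.

Otherwise, Claim 2 shows that the left side equals
$$b\cdot\hat p-\tfrac12|\hat p|_\theta^2-k_m(\theta)+o(1),$$
where $\hat p=p/\varepsilon\in K_m$ and $\hat p=S^{-1}(q-\theta)/\varepsilon+o(1)$. By strong concavity on the convex set $K_m$, this is at most $\Gamma_m-\tfrac12|\hat p-p_m|_\theta^2+o(1)$. This proves (A.5).

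Now let $b$ be a minimizing flow. By the flow inequality and Claim 1, $W/\varepsilon^2$ is at most the expectation of the left side of (A.5), evaluated at $b(\theta)$. Use (A.5) where $|b|\le N$ and the bound $C|b|^2$ elsewhere. Letting $\varepsilon\to0$ and then $N\to\infty$ gives, uniformly over feasible mechanisms,
$$W/\varepsilon^2\le\mathcal V-\iint\Delta\,d\lambda_\theta\,dF+o(1).\tag{A.6}$$

**Lower bound.** Fix a smooth $R\ge0$ and $\beta\in(0,1)$. At each $\theta$, take $(\pi_m,p_m)$ attaining $\Gamma^*(\theta,\nabla R(\theta))$. For $m\ge1$, put mass $(1-\beta)\pi_m$ on $z(m,\varepsilon p_m,\theta)$. By Claim 2, the total slope is $(1-\beta)\varepsilon\nabla R+o(\varepsilon)$, and waste is $(1-\beta)\varepsilon^2\Gamma^*(\theta,\nabla R)+o(\varepsilon^2)$.

Claim 5 corrects the slope exactly, using mass $o(1)$ and waste $o(\varepsilon^2)$. Claim 4, applied to the rent $(1-\beta)\varepsilon R$, also adds mass $o(1)$ and waste $o(\varepsilon^2)$. Total mass is below one for small $\varepsilon$, and $W/\varepsilon^2\to(1-\beta)\mathcal J(R)$. Hence $\liminf W^*_\varepsilon/\varepsilon^2\ge\mathcal V$.

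Together with (A.6), this proves part (i). It also shows that $\iint\Delta\to0$ along any asymptotically optimal sequence, which is part (ii).

**Part (iii).** If no group has $\int_E\psi\,dF>P(E)$, then $\Gamma^*\ge\tau$ and (A.1) give $\mathcal J(R)\le0$ for all smooth $R\ge0$. If some group does, Claim 6 gives a smooth $R\ge0$ with $\int\psi R\,dF>P(R)$. Since $\Gamma^*=\tau$ near zero, $\mathcal J(tR)>0$ for small $t>0$. ∎

### A.4 Proof of Theorem 3

**Compactness.** Write $\hat R_\varepsilon=R_\varepsilon/\varepsilon$. Claims 1 and 2 give $X_\varepsilon\ge a|\nabla R_\varepsilon|^2$. Since $W\ge0$ eventually, (A.4) shows that $\nabla\hat R_\varepsilon$ is bounded in $L^2$.

If $\int\psi\,dF<0$, then (A.4) also bounds $\int\hat R_\varepsilon\,dF$, and we set $r_\varepsilon=0$. If $\int\psi\,dF=0$, we set $r_\varepsilon=\int\hat R_\varepsilon\,dF$. In either case, along a subsequence, $\hat R_\varepsilon-r_\varepsilon$ converges to some $R^*$, weakly in $H^1$ and strongly in $L^2$. Also, $\int\psi\hat R_\varepsilon\,dF\to\int\psi R^*\,dF$.

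In the first case $R^*\ge0$, so $\mathcal J(R^*)\le\mathcal V$. In the second case $\mathcal J$ is unchanged by adding constants. Truncating from below then shows that $\mathcal J\le\mathcal V$ on all of $H^1$.

**Optimality of the limit.** Let $B\subset\Theta$ be measurable. Apply (A.5) on $B\cap\{|\nabla R^*|\le N\}$, with $b(\theta)$ a subgradient of $\Gamma^*$ at $\nabla R^*(\theta)$. Use Claim 1 and weak convergence, and then let $N\to\infty$. This gives
$$\liminf\ \varepsilon^{-2}\int_BX_\varepsilon\,dF\ge\int_B\Gamma^*(\theta,\nabla R^*)\,dF.\tag{A.7}$$
Taking $B=\Theta$ and using $W/\varepsilon^2\to\mathcal V$, we obtain
$$\mathcal J(R^*)=\mathcal V,\qquad\varepsilon^{-2}\int X_\varepsilon\,dF\to\int\Gamma^*(\theta,\nabla R^*)\,dF.\tag{A.8}$$
Since $\mathcal V>0$, the function $R^*$ is not constant.

**The flat top.** Take $t$ with $0<F(R^*>t)\le1/2$, and let $w=(R^*-t)_+$. In the first case above, necessarily $t\ge0$. So in both cases $\mathcal J(\min\{R^*,t\})\le\mathcal V=\mathcal J(R^*)$, which gives
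$$a\int|\nabla w|\,dF\le\int\Gamma^*(\theta,\nabla w)\,dF\le\int\psi w\,dF.$$
The function $w$ vanishes on at least half of the population. The Sobolev–Poincaré and Hölder inequalities therefore give
$$\int w\,dF\le C\,F(R^*>t)^{1/d}\int|\nabla w|\,dF.$$
It follows that $F(R^*>t)\ge\mu$, for a constant $\mu\in(0,1/2]$ that does not depend on $t$ or the sequence.

Thus $F(R^*>t)$ is always either zero or at least $\mu$. The essential supremum $t^*$ of $R^*$ is consequently finite, and $F(E^*)\ge\mu$. This proves part (i).

**Rationing.** We have $\nabla R^*=0$ almost everywhere on $E^*$. Combining (A.8) with (A.7) for $B=\Theta\setminus E^*$ gives $\int_{E^*}X_\varepsilon\,dF=o(\varepsilon^2)$. Every served contract has waste at least $a\varepsilon^2$, because either $q$ is near $\theta$ and $k_m(q)\ge a$, or $\ell(q,\theta)\ge a$. Hence $\int_{E^*}\pi_\varepsilon\,dF\to0$.

Choose $t<t^*$ with $F(R^*\le t)>0$. Since $\hat R_\varepsilon\ge0$, we have $\liminf(r_\varepsilon+t)\ge0$. So $\hat R_\varepsilon\ge(t^*-t)/2$ on all but a vanishing part of $E^*$. By (LS), a positive rent requires $\pi_\varepsilon>0$. This proves part (ii).

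No sequence of entitlements can satisfy part (ii). If $\limsup W^{\rm ent}_\varepsilon/\varepsilon^2$ were equal to $\mathcal V$, some such sequence would be asymptotically optimal, a contradiction. ∎

## Appendix B: Additional Proofs

### B.1 Proof of Corollary 1

Public spending is nonnegative in every feasible mechanism, so the values of $\alpha$ at which intervention is worthwhile form an interval $(0,\alpha^*)$. Put $\alpha=\omega(\underline\theta)-\delta$ and let $\delta\to0$. Every interval with positive excess need lies within $O(\delta)$ of $\underline\theta$. Its right endpoint therefore contributes $(1+o(1))f(\underline\theta)\sqrt{2\kappa_{\rm D}S(\underline\theta)}$ to $\varepsilon P$.

The largest excess need of any interval is
$$(1+o(1))\,\frac{f(\underline\theta)\,\delta^2}{2\,\omega(\underline\theta)\,|\omega'(\underline\theta)|}.$$
It is attained by an interval that starts at $\underline\theta$, and so pays no other toll. Groups are finite unions of intervals, and both sides of the test are additive over components. Apply Theorem 1 and let $\gamma\to0$. ∎

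### B.2 Proof of Proposition 1

Let $\Phi(\theta)=\int_{\underline\theta}^\theta\psi\,dF$. If $\int\psi\,dF=0$, adding a constant to $R$ changes neither side of the flow inequality. The inequality then holds for both $R$ and $-R$, so it is an equality. This forces $fb=-\Phi$.

Suppose $\psi$ is decreasing. Testing with decreasing $R$ such that $R(\overline\theta)=0$ shows that every flow has $fb\le-\Phi$. The function $\Phi$ is positive on an interval $(\underline\theta,\theta_0)$, possibly empty, and $\psi\le0$ beyond it. For $b=-\Phi_+/f$ and $R\ge0$,
$$\int bR'\,dF=\int_{\underline\theta}^{\theta_0}\psi R\,dF\ge\int\psi R\,dF.$$
So $b$ is a flow. It minimizes $\Gamma$ pointwise subject to $fb\le-\Phi$. The increasing case is symmetric, and the formula for $\mathcal V$ follows from the definition of $\Gamma$. ∎

For the table in Section 5.1, note that $\mathcal J(R^*)=\mathcal V$ forces equality in Young's inequality. Hence $(R^*)'=b/S$ on $(\theta_1,\theta_2)$, and $(R^*)'=0$ elsewhere.

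### B.3 Proof of Example 1

Here $\Phi(\theta)=(\theta-1)(2-\theta)$, the unique flow is $b=-\Phi$, and $\mathcal V=\int(\Phi^2/2-k)_+\,d\theta$. So $\mathcal V>0$ exactly when $k<1/32$.

In an entitlement, every type in a component $I$ of $\{R>0\}$ is served, so $X\ge (R')^2/2+\varepsilon^2k$ on $I$. Integrating by parts and completing the square, the contribution of $I$ to $W$ is at most
$$\varepsilon^2\int_I\big[\tfrac12(\Phi-\beta)^2-k\big]\,d\theta.$$
We may always take $\beta=0$, and we may take any $\beta$ if $R$ vanishes at both ends of $I$.

In the latter case, $\beta=1/8$ gives $(\Phi-\beta)^2/2\le1/128$. Otherwise $I$ contains an endpoint of $[1,2]$. If its length is $x$, the average of $\Phi^2$ on $I$ is $x^2/3-x^3/2+x^4/5$. This is maximized at $x=(45-\sqrt{105})/48$, where it is below $1/25$. So no component contributes positively when $k\ge1/50$. ∎

### B.4 Proof of Proposition 2

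Let $u(x)=\max_q[xv(q)-cq]$. Let $B(x,\xi)$ be the loss of type $x$ when $v(q)=u'(x)+\xi$. The function $B$ is strictly convex in $\xi$ and vanishes at its minimum $\xi=0$. For a taste $J$ with interior demand, $B_\xi(x,\xi)=J-x$ exactly when $u'(x)+\xi=u'(J)$.

A deterministic mechanism has a convex utility profile $U=u+R\ge u$. Conversely, any such profile with attainable slopes and nonnegative payments is implemented by serving only the types with $R>0$. Its welfare gain is
$$\int[\phi R-B(x,R')]\,dF-\kappa F(R>0).$$
Suppose that a mechanism as in the proposition is optimal. Let $I$ be the closure of the component of $\{R>0\}$ that contains a maximizer $x^*$ of $R$. Call an endpoint of $I$ *pinned* if $R=0$ there, and *free* otherwise. A free endpoint is an endpoint of the type space.

*Step 1: $U'=u'(J_{\hat x})$ on $I$ for some $\hat x$.* Choose $\hat x$ as follows.

- If $I$ has a free endpoint, let $\hat x$ be one. If both are free, small constant shifts of $R$ are feasible, so optimality gives $\int\phi\,dF=0$.
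- If both endpoints are pinned, choose $\hat x\in I$ with $\int_I[u'(J_{\hat x})-u']\,dx=0$. This is possible by continuity: the integrand is nonnegative when $\hat x$ maximizes $\int^{\hat x}\phi\,dF$ on $I$, and nonpositive when $\hat x$ minimizes it.

Let $R_1$ satisfy $R_1'=u'(J_{\hat x})-u'$ on $I$ and vanish at the pinned endpoints. For every Lipschitz $w$ that vanishes at the pinned endpoints, integration by parts gives
$$\int_I\phi w\,dF=\int_I(J_{\hat x}-x)\,w'\,dF.$$
Hence $R_1$ maximizes the concave functional $\int_I[\phi R-B(x,R')]\,dF$ under these boundary conditions, and its derivative is the unique optimal one.

If $R'\ne R_1'$ on a set of positive measure, then $R_t=(1-t)R+tR_1$ raises this functional by at least $at$, for some $a>0$. Replace $R$ on $I$ by $(R_t)_+$. This is feasible for small $t$:

- Regularity makes $u+R_1$ convex, so $\max\{u,u+R_t\}$ is convex on $I$.
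- At a pinned endpoint the new rent is zero and hence minimal, so any kink there is convex.
- The payments of types who remain served change by $O(t)$ and so stay positive.

Taking the positive part does not raise $B$, and it changes $\int\phi R_t\,dF$ by $o(t)$ because $R>0$ almost everywhere on $I$. No additional type is served. Welfare therefore rises, a contradiction.

*Step 2: a lottery improves on the mechanism.* By Step 1 and regularity, $U$ is strongly convex on $I$. Also $R'(x^*)=0$, because $x^*$ is either an interior maximum or a free endpoint, where $J_{\hat x}(x^*)=x^*$. Choose a nondegenerate compact interval $N\subset\operatorname{int}I$ so close to $x^*$ that
$$R'B_\xi(x,R')-B(x,R')<\kappa/2\qquad\text{on }N.$$
Strong convexity on $I$ and convexity elsewhere give $a>0$ such that, for $x\in N$ and all $x'$,
$$U(x')\ge U(x)+U'(x)(x'-x)+a(x'-x)^2.$$

Now serve each $x\in N$ with probability $1-\rho$, at the quantity with $v(q)=u'(x)+R'(x)/(1-\rho)$, keeping his expected rent unchanged. The payoff of type $x'$ from mimicking $x$ rises by
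$$\rho\,[u(x')-u(x)-u'(x)(x'-x)]\le C\rho\,(x'-x)^2.$$
So (IC) holds for small $\rho$, and payments remain positive. Waste at $x$ changes by
$$\rho\,[R'B_\xi(x,R')-B(x,R')-\kappa]+o(\rho)<0,$$
uniformly on $N$. All rents are unchanged, so welfare rises. This contradicts optimality. ∎
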